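\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\case}[1]{\medskip\noindent\underline{#1}\par\smallskip}

\begin{document}
\title{Level-Additive Entropy Regions:\\ A Maximal Shannon-Tight Subspace of Dimension $n^2-n+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a set function on $n$ elements level-additive if, for each $k$, it is a sum of element weights on the sets of size $k$. These functions form a space of dimension $n^2-n+1$, the span of the functions fixed by the $n$ point stabilizers in $S_n$. We prove that every integer polymatroid in this space is representable over every field with at least $n^2+n$ elements. Hence the space is Shannon-tight: Shannon-type inequalities characterize the closure of its entropy region. For $n\geq4$, no subspace properly containing it is Shannon-tight. For $n\geq7$, it contains every Shannon-tight subspace that includes the fully symmetric functions and is closed under relabeling and under restriction to one set size.
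\end{abstract}

\section{Introduction}

Fix $N=\{1,\dots,n\}$ with $n\geq2$, and let $\mathcal H_n$ be the space of functions $h:2^N\to\mathbb R$ with $h(\emptyset)=0$. Finite-valued random variables $X_1,\dots,X_n$ determine an \emph{entropy function} $h(A)=H(X_A)$, and these functions make up the \emph{entropy region} $\Gamma_n^*$. Each of them is monotone and submodular, so it belongs to the cone $\Gamma_n$ of \emph{polymatroids}, which is cut out by the Shannon-type inequalities \cite{yeung}. From four variables on, the closure $\overline{\Gamma_n^*}$ is smaller than $\Gamma_n$ \cite{ZY} and is not polyhedral \cite{matus}. The two may still agree on a linear subspace $V\subseteq\mathcal H_n$. Put
\[
\Psi_V^*=\Gamma_n^*\cap V,\qquad \Psi_V=\Gamma_n\cap V,
\]
and call $V$ \emph{Shannon-tight} if $\overline{\Psi_V^*}=\Psi_V$.

One source of such subspaces is symmetry. Write $\fix_G$ for the functions fixed by a permutation group $G\leq S_n$. Chen and Yeung \cite{CY} showed that $\fix_{S_n}$ and $\fix_{S_1\times S_{n-1}}$, of dimensions $n$ and $2n-1$, are Shannon-tight. Apte, Chen and Walsh \cite{ACW} treated all groups of degrees $4$ and $5$. Li, Liu and Chen \cite{LLC} treated degrees $6$ and $7$, where they found two further examples, $\mathrm{PSL}_2(5)$ and $\mathrm{AGL}_1(7)$. The largest subspaces on their lists have dimensions $11$ and $13$. In another direction, Ke and Chen \cite{KC} determined the Shannon-tight faces of $\Gamma_n$ defined by Markov random fields, and represented all integer polymatroids on those faces.

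The classifications by symmetry take one group at a time and identify conjugate groups. Conjugate groups, however, usually fix different subspaces. We ask how far the Shannon-tight subspaces of \cite{CY,LLC} can be enlarged, and in particular whether they can be added together. Let $\mathcal L_n$ be the sum of $\fix_G$ over the $n$ conjugates $G$ of $S_1\times S_{n-1}$. It has dimension $n^2-n+1$, which is $31$ in degree six and $43$ in degree seven. We prove the following.
\begin{itemize}
\item $\mathcal L_n$ is Shannon-tight for every $n$, and each of its integer polymatroids is representable over every field with at least $n^2+n$ elements (Theorem \ref{tight}). This does not follow by adding polymatroids from the cones of \cite{CY}: the new cone has exponentially many extreme rays outside them.
\item For $n\geq4$, adding any further direction to $\mathcal L_n$ destroys Shannon-tightness (Theorem \ref{maximal}). In particular, neither exceptional subspace of \cite{LLC} can be added.
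\item Consider the Shannon-tight subspaces that contain $\fix_{S_n}$ and are closed under relabeling and under restriction to one set size. For $n\geq7$ all of them lie in $\mathcal L_n$, and for $n\geq6$ their largest dimension is exactly $n^2-n+1$ (Theorem \ref{unique}).
\end{itemize}

Section \ref{pre} introduces level-additive functions and collects the known results we need. Section \ref{results} proves the three theorems. Two polynomials used in the last proof are checked in the Appendix.

\section{Preliminaries}\label{pre}

\subsection{Polymatroids and information inequalities}

Juxtaposition denotes union, so $Kij=K\cup\{i,j\}$. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. For $w\in\mathbb R^N$, put $w(A)=\sum_{l\in A}w(l)$. For distinct $i,j\notin K$, let
\[
I_h(i;j|K)=h(Ki)+h(Kj)-h(K)-h(Kij).
\]
The \emph{order} of this term is $k=|K|+1$, so $1\leq k\leq n-1$. A function $h\in\mathcal H_n$ is a polymatroid exactly when all $I_h(i;j|K)\geq0$ and $h(N)\geq h(N\setminus l)$ for all $l$ \cite[Ch.~14]{yeung}. All the terms $I_h$ vanish exactly when $h(A)=w(A)$ for some $w$.

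The uniform matroid $U_k(A)=\min\{k,|A|\}$ has $I_{U_k}=1$ in order $k$ and $I_{U_k}=0$ in the other orders. In particular, if all $I_h\geq0$, then $h+CU_n$ is a polymatroid for large $C$ and has the same terms $I_h$.

A polymatroid is \emph{representable} over a field $\mathbb F$ if $h(A)=\dim\sum_{l\in A}L_l$ for subspaces $L_l$ of an $\mathbb F$-vector space. Direct sums show that representability over $\mathbb F$ is preserved by addition. Each $U_k$ is representable when $|\mathbb F|\geq n$. If $h$ is representable over $\mathrm{GF}(2^e)$, then $eh$ is an entropy function, measured in bits.

For distinct $a,b,c,d\notin K$, every $h\in\overline{\Gamma_n^*}$ satisfies the Zhang--Yeung inequality \cite{ZY}, conditioned on $K$:
\begin{equation}\label{zy}
I_h(a;b|K)\leq I_h(c;d|K)+2I_h(a;b|Kc)+I_h(a;b|Kd)+I_h(a;c|Kb)+I_h(b;c|Ka).
\end{equation}
Representable polymatroids satisfy the stronger Ingleton inequality \cite{ingleton}:
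\begin{equation}\label{ing}
I_h(a;b|K)\leq I_h(c;d|K)+I_h(a;b|Kc)+I_h(a;b|Kd).
\end{equation}

\subsection{Symmetric and level-additive functions}

The subspace $\fix_G$ consists of the functions that are constant on each orbit of $G$ on $2^N$. We recall two earlier classifications.

\begin{theorem}[{\cite[Thm.~1]{CY}}]
Let $n\geq4$ and let $G$ be the product of the symmetric groups on the blocks of a partition of $N$. Then $\fix_G$ is Shannon-tight exactly when $G$ is $S_n$ or a conjugate of $S_1\times S_{n-1}$.
\end{theorem}

\begin{theorem}[{\cite[Thms.~4 and 5]{LLC}}]
For $n=6,7$, the subspace $\fix_G$ is Shannon-tight exactly when, up to relabeling, $G$ has the same orbits on $2^N$ as $S_n$, $S_1\times S_{n-1}$, $\mathrm{PSL}_2(5)$ (for $n=6$), or $\mathrm{AGL}_1(7)$ (for $n=7$).
\end{theorem}

\begin{definition}
A function $h\in\mathcal H_n$ is \emph{level-additive} if there are $w_1,\dots,w_n\in\mathbb R^N$ with $h(A)=w_{|A|}(A)$ for every nonempty $A$.
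\end{definition}

The level-additive functions are spanned by the functions $[|A|=k][l\in A]$. Each of these is fixed by the stabilizer of $l$. Together with $[|A|=k]=\frac1k\sum_l[|A|=k][l\in A]$, they span everything fixed by that stabilizer. So the level-additive functions are exactly the elements of $\mathcal L_n$. For $1\leq k\leq n-1$ the vector $w_k$ is determined by $h$, whence $\dim\mathcal L_n=n(n-1)+1$.

\begin{lemma}\label{local}
A function $h\in\mathcal H_n$ belongs to $\mathcal L_n$ if and only if
\begin{equation}\label{quad}
h(Kab)+h(Kcd)=h(Kac)+h(Kbd)
\end{equation}
for all $K$ and all distinct $a,b,c,d\notin K$.
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency, fix $k$. If $k\in\{1,n-1,n\}$, every function on the $k$-sets has the form $w(A)$, so let $2\leq k\leq n-2$. By \eqref{quad}, the difference $\delta(b,c)=h(Mb)-h(Mc)$ is unchanged when one element of the $(k-1)$-set $M\subseteq N\setminus\{b,c\}$ is exchanged. It is therefore independent of $M$. Choosing $M$ disjoint from $\{b,c,e\}$ gives $\delta(b,c)+\delta(c,e)=\delta(b,e)$, so $\delta(b,c)=w(b)-w(c)$ for some $w$. Now $h(A)-w(A)$ is constant on the $k$-sets, and the constant can be absorbed into $w$.
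\end{proof}

For entropy functions, the condition says that $H(X_b|X_M)-H(X_c|X_M)$ depends on $M\subseteq N\setminus\{b,c\}$ only through its size.

\begin{example}
Let $S\subseteq N$ with $3\leq|S|\leq n-2$. Assign distinct lines of a plane to the elements of $S$, and the whole plane to every other element. The rank function $h$ equals $2$ on all sets of size at least two, so $h\in\mathcal L_n$.

Suppose $h=h'+h''$ with $h',h''\in\Gamma_n$. Then $h'(A)=h'(N)$ whenever $h(A)=2$, and $h'(l)+h'(l')=h'(N)$ for distinct $l,l'\in S$. So $h'$ is a multiple of $h$, and $h$ spans an extreme ray of $\Gamma_n$. No point stabilizer fixes $h$. This gives $2^n-O(n^2)$ extreme rays of $\Psi_{\mathcal L_n}$ outside the sum of the cones of Theorem 1 that are Shannon-tight.
\end{example}

\subsection{Two standard tools}

The first tool is complementary slackness for the transportation problem. With integer data, this problem and its dual both have integer optimal solutions \cite[Ch.~19]{schrijver}.

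\begin{lemma}\label{transport}
Let $t_1,t_2,t_3\in\mathbb Z^N$, and let $n_1,n_2,n_3\geq0$ be integers with sum $n$. There are integers $\pi_1,\pi_2,\pi_3$ and disjoint sets $N_1,N_2,N_3\subseteq N$ with $|N_s|=n_s$ such that
\[
t_s(l)+\pi_s=\min_{s'}\{t_{s'}(l)+\pi_{s'}\}\qquad\text{for all } l\in N_s.
\]
\end{lemma}

The second tool is the decomposition of functions on $k$-sets. A real polynomial $P(x_1,\dots,x_n)$ is \emph{harmonic} if $\partial P=0$, where $\partial=\sum_l\partial/\partial x_l$. Products of harmonic polynomials are harmonic. Write $P(A)$ for the value at the indicator vector of $A$. Let $M_{k,m}$ consist of the restrictions to $k$-sets of the homogeneous multilinear harmonic polynomials of degree $m$, extended by zero to sets of other sizes.

\begin{theorem}[\cite{dunkl}; see {\cite[Secs.~3 and 9]{FM}}]\label{harmonic}
The space of functions on the $k$-sets is the direct sum of the spaces $M_{k,m}$, $0\leq m\leq\min\{k,n-k\}$. These are pairwise nonisomorphic irreducible $S_n$-modules. The isomorphism type of $M_{k,m}$ depends only on $n$ and $m$, and its dimension is $\binom nm-\binom n{m-1}$.
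\end{theorem}

In this notation, $\fix_{S_n}$ is the sum of the $M_{k,0}$, and $\mathcal L_n$ is the sum of the $M_{k,m}$ with $m\leq1$. In both sums $k\geq1$.

\section{Level-additive entropy functions of degree $n$}\label{results}

\subsection{Shannon-tightness}

In this subsection $\mathbb F$ is a field with at least $n^2+n$ elements. We first construct a family of codes, and then decompose every integer polymatroid of $\mathcal L_n$ into members of the family. The codes glue two sets of Reed--Solomon codes along a grid. Evaluation in two directions is familiar from the product-matrix codes of Rashmi, Shah and Kumar \cite{RSK}.

\begin{lemma}\label{block}
Let $0\leq p<q\leq n$ and $Z_p,\dots,Z_{q-1}\subseteq N$. Put $Z_k=\emptyset$ for all other $k$. There is a polymatroid $\rho$, representable over $\mathbb F$, whose terms of each order $k$ are
\begin{equation}\label{blockI}
I_\rho(i;j|K)=|K\cap Z_{k-1}|+|Z_k\setminus Kij|+[p<k<q]\bigl(2-|Z_{k-1}\cap Z_k|\bigr).
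\end{equation}
\end{lemma}

\begin{proof}
If $q=p+1$ and $Z_p=\emptyset$, take $\rho=0$. Otherwise define, for $p\leq k<q$,
\[
r_k=q-1+\sum_{k<u<q}|Z_u\setminus Z_{u-1}|,\qquad
\kappa_k(A)=r_k-|A\setminus Z_k|,
\]
and let $r=r_p+|Z_p|-p-1$. Then $r\geq0$.

\case{Evaluation points:}
For each $l$, split $\{k:p\leq k<q,\ l\notin Z_k\}$ into maximal runs of consecutive integers. Assign a field element to each run, with all elements distinct, even for different $l$. Write $y_{k,l}$ for the element assigned to the run of $l$ that contains $k$. Choose $r$ further distinct elements $\eta_1,\dots,\eta_r$. There are at most $\sum_k|N\setminus Z_k|$ runs, and $r\leq q-p+\sum_k|Z_k|$, so $n^2+n$ elements suffice. Separately, choose pairwise distinct elements $\xi_1,\dots,\xi_n,s_p,\dots,s_{q-1}$.

Let $D_k$ be the set of elements assigned to runs that end before $k$. A run of $l$ ends at $u-1<q-1$ exactly when $l\in Z_u\setminus Z_{u-1}$. Hence $|D_k|=r_p-r_k$. The sets
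\[
Y_k(A)=D_k\cup\{y_{k,l}:l\in A\setminus Z_k\}
\]
satisfy
\begin{equation}\label{nested}
Y_p(A)\subseteq\dots\subseteq Y_{q-1}(A),\qquad |Y_k(A)|=r_p-\kappa_k(A).
\end{equation}

\case{The code:}
For $g\in\mathbb F[y]$, put $\mathrm{ev}(g)=(g(\eta_1),\dots,g(\eta_r))$. Let $\mathcal M$ be the vector space of tuples $(f,g_p,\dots,g_{q-1})$ such that
\begin{itemize}
\item $f\in\mathbb F[x]^r$ has components of degree less than $q$;
\item each $g_k\in\mathbb F[y]$ has degree less than $r_p$ and vanishes on $D_k$;
\item $f(s_k)=\mathrm{ev}(g_k)$ for $p\leq k<q$.
\end{itemize}
Assign to $l$ the span of the following linear forms on $\mathcal M$: the $r$ components of $f(\xi_l)$, and the values $g_k(y_{k,l})$ for those $k$ with $l\notin Z_k$. The resulting rank function is $\rho(A)=\dim\mathcal M-\kappa(A)$. Here $\kappa(A)$ is the dimension of the subspace $\mathcal M_A$ on which all forms of all elements of $A$ vanish. We claim that, with $t=|A|$,
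\begin{equation}\label{kernel}
\kappa(A)=r\max\{p-t,0\}+\sum_{u=p}^{q-1}[t\leq u]\,\kappa_u(A).
\end{equation}

On $\mathcal M_A$ we have $f=\tilde f\prod_{l\in A}(x-\xi_l)$ with $\deg\tilde f<q-t$, and the product is nonzero at every $s_k$. Also $g_k$ lies in the space $G_k$ of polynomials of degree less than $r_p$ that vanish on $Y_k(A)$. By \eqref{nested}, $G_p\supseteq\dots\supseteq G_{q-1}$. If $t<q$, then $\kappa_k(A)\geq q-1-t\geq0$, and so $\dim G_k=\kappa_k(A)$.

Suppose $t\leq p$. The $q-p$ values $\tilde f(s_k)$ can be prescribed freely, and they leave $r(p-t)$ degrees of freedom in $\tilde f$. So the $g_k\in G_k$ can be chosen independently, and \eqref{kernel} follows.

Suppose $t>p$. A polynomial in $G_k$ killed by $\mathrm{ev}$ has at least
\[
r+|Y_p(A)|\geq r+p+1-|Z_p|=r_p
\]
roots, so it is zero. Thus $\mathcal M_A$ is isomorphic to the space of $\tilde f$ of degree less than $q-t$ with $\tilde f(s_k)\in\mathrm{ev}(G_k)$ for all $k$. For $t\geq q$ this space is zero, as claimed.

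For $p<t<q$, choose a basis of $\mathbb F^r$ whose first $\kappa_k(A)$ vectors span $\mathrm{ev}(G_k)$ for every $k$. This is possible because these spaces are nested. For $1\leq\nu\leq r$, the indices $k$ with $\kappa_k(A)\geq\nu$ form an initial segment $p\leq k<p+c_\nu$. The only condition on the $\nu$th coordinate of $\tilde f$ is that it vanish at the other $q-p-c_\nu$ points $s_k$. That coordinate therefore contributes
\[
\max\{p+c_\nu-t,0\}=\bigl|\{k:t\leq k<q,\ \kappa_k(A)\geq\nu\}\bigr|
\]
dimensions. Summing over $\nu$ proves \eqref{kernel}.

\case{The terms $I_\rho$:}
We have $I_\rho(i;j|K)=\kappa(K)+\kappa(Kij)-\kappa(Ki)-\kappa(Kj)$. Each $\kappa_u$ is a constant plus an additive function. So \eqref{kernel} gives, in order $k$,
\[
I_\rho(i;j|K)=r[k=p]+[p<k\leq q]\,\kappa_{k-1}(K)-[p\leq k<q]\,\kappa_k(Kij),
\]
where a term with a false bracket is omitted. Substitute
\begin{align*}
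\kappa_{k-1}(K)&=r_{k-1}-(k-1)+|K\cap Z_{k-1}|,\\
\kappa_k(Kij)&=r_k-(k+1)+|Z_k|-|Z_k\setminus Kij|.
\end{align*}
For $k=p$, the definition of $r$ leaves $|Z_p\setminus Kij|$. For $k=q$, the equality $r_{q-1}=q-1$ leaves $|K\cap Z_{q-1}|$. For $p<k<q$, use $r_{k-1}-r_k=|Z_k|-|Z_{k-1}\cap Z_k|$. In all other orders both sides of \eqref{blockI} vanish.
\end{proof}

\begin{theorem}\label{tight}
Every integer-valued polymatroid in $\mathcal L_n$ is representable over every field with at least $n^2+n$ elements. The space $\mathcal L_n$ is Shannon-tight, and so is each of its subspaces that contains $U_1$ and is spanned by integer vectors.
\end{theorem}

\begin{proof}
Let $h\in\Gamma_n\cap\mathcal L_n$ be integer-valued.

\case{A normal form for $I_h$:}
For $1\leq k\leq n-1$, any difference of two entries of $w_k$ is a difference of two values of $h$, and hence an integer. Subtracting a constant from each $w_k$, we can write
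\[
h(A)=\sigma_{|A|}+w_{|A|}(A),\qquad \sigma_k\in\mathbb Z,\quad w_k\in\mathbb Z^N,\quad w_0=w_n=0.
\]
Put $z_k=w_{k+1}-w_k$ for $0\leq k<n$. Since $w_k(Ki)+w_k(Kj)=w_k(K)+w_k(Kij)$, in order $k$ we have
\begin{equation}\label{cost}
I_h(i;j|K)=\gamma_k+z_{k-1}(K)+z_k(N\setminus Kij),
\end{equation}
where $\gamma_k$ depends only on $k$.

For each $1\leq k\leq n-1$, apply Lemma \ref{transport} to the vectors $z_{k-1},0,z_k$ and the sizes $k-1,2,n-k-1$. Call the resulting integers $\alpha_k,\mu_k,\beta_k$, and let $K_k$ and $\{i_k,j_k\}$ be the first two sets. The same integer may be added to all three of $\alpha_k,\mu_k,\beta_k$. Doing this for $k=2,3,\dots$ in turn, we arrange that $\alpha_{k+1}=\beta_k$. Put $u_0=z_0+\alpha_1$ and $u_k=z_k+\beta_k$, adding the constants entrywise. After one more shift, common to all $k$, every $u_k(l)$ and every $\mu_k$ is nonnegative. We claim that
\begin{equation}\label{normal}
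I_h(i;j|K)=m_k+u_{k-1}(K)+2\mu_k+u_k(N\setminus Kij)-\sum_{l\in N}\min\{u_{k-1}(l),\mu_k,u_k(l)\},
\end{equation}
where $m_k=I_h(i_k;j_k|K_k)$ is a nonnegative integer. By \eqref{cost}, the two sides differ by a constant depending only on $k$. By Lemma \ref{transport}, they agree at $(i_k,j_k,K_k)$. This proves the claim.

\case{Decomposition into codes:}
For each integer $\tau\geq1$, let $Z_k^\tau=\{l:u_k(l)\geq\tau\}$. Every nonnegative integer $x$ equals $\sum_{\tau\geq1}[x\geq\tau]$. So \eqref{normal} becomes
\begin{equation}\label{layers}
I_h(i;j|K)=m_k+\sum_{\tau\geq1}\Bigl(|K\cap Z_{k-1}^\tau|+|Z_k^\tau\setminus Kij|+[\mu_k\geq\tau]\bigl(2-|Z_{k-1}^\tau\cap Z_k^\tau|\bigr)\Bigr).
\end{equation}
Only finitely many $\tau$ contribute.

Fix such a $\tau$. Mark $0$, $n$, and every $k\in\{1,\dots,n-1\}$ with $\mu_k<\tau$. For each pair $p<q$ of consecutive marks, apply Lemma \ref{block} to $Z_p^\tau,\dots,Z_{q-1}^\tau$, and add the resulting polymatroids. At an unmarked order $k$, exactly one of them contributes, and \eqref{blockI} is the $\tau$th summand of \eqref{layers}. At a marked order $k$, the one with $q=k$ contributes $|K\cap Z_{k-1}^\tau|$ and the one with $p=k$ contributes $|Z_k^\tau\setminus Kij|$. Their sum is again the $\tau$th summand.

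Now sum over $\tau$ and add $\sum_km_kU_k$. We obtain a polymatroid $h'$, represented by subspaces $L_l$ over $\mathbb F$, with $I_{h'}=I_h$.

\case{The additive correction:}
It follows that $h(A)=h'(A)+c(A)$ for some $c\in\mathbb Z^N$. We correct one element at a time, as in the tightening operation of \cite{MC}. If $c(l)\geq0$, add $c(l)$ new independent vectors to $L_l$. If $c(l)<0$, monotonicity of $h$ gives
\[
-c(l)\leq h'(N)-h'(N\setminus l)=\dim L_l-\dim\Bigl(L_l\cap\sum_{l'\neq l}L_{l'}\Bigr).
\]
Replace $L_l$ by a subspace of codimension $-c(l)$ in $L_l$ that contains this intersection. In both cases the rank changes by $c(l)$ on the sets containing $l$, and it is unchanged on the others. In particular, $h'(N)-h'(N\setminus l')$ is unchanged for $l'\neq l$. After all $n$ steps we have represented $h$.

\case{Passing to the closure:}
Let $V\subseteq\mathcal L_n$ contain $U_1$ and be spanned by integer vectors. Then $\Psi_V$ is a rational polyhedral cone. It suffices to show that $\lambda h\in\overline{\Psi_V^*}$ for every integer-valued $h\in\Psi_V$ and every $\lambda>0$.

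Representations over $\mathrm{GF}(2^e)$ give random variables with entropy function $eh$ for all large $e$. As in \cite[Thm.~15.5]{yeung}, take an independent bit $T$ with $\Pr(T=1)=\lambda/e$, and replace all the variables by an erasure symbol when $T=0$. The new entropy function is $\lambda h+H(T)U_1$. It lies in $V$ and tends to $\lambda h$ as $e\to\infty$.
\end{proof}

\subsection{Maximality}

The negative results of \cite{CY,LLC} locate a four-element minor that violates \eqref{zy}. We use the same obstruction. The freedom within $\mathcal L_n$ lets us produce such a minor from any extra direction.

\begin{theorem}\label{maximal}
Let $n\geq4$. Every subspace $V\subseteq\mathcal H_n$ that properly contains $\mathcal L_n$ contains a polymatroid violating \eqref{zy}. In particular, $V$ is not Shannon-tight.
\end{theorem}

\begin{proof}
Take $g\in V\setminus\mathcal L_n$. By Lemma \ref{local}, there are disjoint sets $K$ and $W=\{a,b,c,d\}$ for which the three sums
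\[
g(Kab)+g(Kcd),\qquad g(Kac)+g(Kbd),\qquad g(Kad)+g(Kbc)
\]
are not all equal. Either their maximum or their minimum is attained only once. After changing the sign of $g$ and renaming the elements if necessary, the first sum exceeds the second by $\alpha$ and the third by $\beta$, with $\alpha\geq\beta>0$.

\case{Prescribing a minor on $W$:}
Let $v$ be the V\'amos polymatroid on $W$. It has value $2$ on singletons, $3$ on pairs other than $cd$, and $4$ on $cd$ and on all larger sets. Let $e(A)=[A\cap\{b,d\}\neq\emptyset]$, and put
\[
f=\beta v+(\alpha-\beta)e.
\]
For $v$, inequality \eqref{zy} with empty conditioning set reads $1\leq0$. For $e$, all its terms vanish. So the polymatroid $f$ violates it.

The three sums for $v$ are $7,6,6$, and those for $e$ are $2,1,2$. Hence $A\mapsto f(A)-g(KA)+g(K)$ satisfies \eqref{quad} on $W$. By Lemma \ref{local} it equals $w_{|A|}(A)$ for some $w_1,\dots,w_4\in\mathbb R^W$. Define $\ell\in\mathcal L_n$ by
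\[
\ell(B)=w_{|B|-|K|}(B\cap W)\quad\text{if }1\leq|B|-|K|\leq4,
\]
and $\ell(B)=0$ otherwise. Then $(g+\ell)(KA)=f(A)+g(K)$ for all $A\subseteq W$.

\case{Restoring the other Shannon inequalities:}
Consider the level-additive function
\[
\phi(B)=2^n|K|-\sum_{l\in K}2^{n-|B|}[l\notin B]-\sum_{l\notin KW}2^{|B|}[l\in B].
\]
We compute $I_\phi(i;j|M)$ one element at a time. According as $l\in M$, $l\in\{i,j\}$ or $l\notin Mij$,
\begin{itemize}
\item an element $l\in K$ contributes $0$, $2^{n-|M|-1}$ or $2^{n-|M|-2}$;
\item an element $l\notin KW$ contributes $2^{|M|}$, $2^{|M|+1}$ or $0$.
\end{itemize}
So $I_\phi(i;j|M)=0$ if $K\subseteq M$ and $Mij\subseteq KW$, and it is positive otherwise.

Let $h=g+\ell+C\phi+C'U_n\in V$. When $K\subseteq M$ and $Mij\subseteq KW$, we have $I_h(i;j|M)=I_f(i;j|M\setminus K)\geq0$. All other terms are nonnegative once $C$ is large. For large $C'$, therefore, $h$ is a polymatroid. It violates \eqref{zy} because $f$ does.
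\end{proof}

If $G$ is transitive, averaging the $w_k$ over $G$ shows that $\fix_G\cap\mathcal L_n=\fix_{S_n}$. The groups $\mathrm{PSL}_2(5)$ and $\mathrm{AGL}_1(7)$ are transitive and have two orbits on triples. So in both cases $\mathcal L_n+\fix_G$ fails to be Shannon-tight, although each summand is Shannon-tight.

\subsection{Uniqueness}

\begin{definition}
A subspace $V\subseteq\mathcal H_n$ is \emph{admissible} if it contains $\fix_{S_n}$, is invariant under permutations of $N$, and contains the function $A\mapsto[|A|=k]h(A)$ for every $h\in V$ and every $k$.
\end{definition}

For any nonempty family of permutation groups closed under conjugation, the sum of the subspaces $\fix_G$ is admissible.

Some hypothesis of this kind is needed for a bound on the dimension. For $n\geq4$, take the span of the functions $[A\cap S\neq\emptyset]$ with $|S|=\lfloor n/2\rfloor$. The coefficient belonging to $S$ is $I_h(i;j|N\setminus S)$ for distinct $i,j\in S$. So every polymatroid in this exponentially large space is a nonnegative combination of those functions, and is an entropy function.

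\begin{lemma}\label{test}
Let $2\leq k\leq n-2$, and let $P$ be a function supported on the $k$-sets. Suppose that
\begin{enumerate}
\item[(i)] $P(A)+P(B)\geq-2$ whenever $A$ and $B$ are adjacent, that is, $k$-sets with $|A\cap B|=k-1$;
\item[(ii)] for some $(k-2)$-set $K$ and distinct $a,b,c,d\notin K$,
\[
P(Kab)=P(Kac)=P(Kad)=P(Kbc)=P(Kbd)=-1<P(Kcd).
\]
\end{enumerate}
Then $P+\fix_{S_n}$ contains a polymatroid violating \eqref{zy}.
\end{lemma}

\begin{proof}
Let $C=\max P$ and
\begin{equation}\label{lift}
h=P+2U_k+C(U_{k-1}+U_{k+1})+C'U_n.
\end{equation}
In orders $k-1$, $k$ and $k+1$, the term $I_h(i;j|M)$ equals, respectively,
\[
C-P(Mij),\qquad 2+P(Mi)+P(Mj),\qquad C-P(M).
\]
It vanishes in the other orders. By (i), $h$ is a polymatroid for large $C'$. By (ii), the terms of order $k$ in \eqref{zy} vanish, while $I_h(a;b|K)>I_h(c;d|K)$.
\end{proof}

\begin{theorem}\label{unique}
Let $V\subseteq\mathcal H_n$ be admissible.
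\begin{enumerate}
\item For $n\geq7$, $V$ is Shannon-tight if and only if $V\subseteq\mathcal L_n$.
\item For $n=6$, all polymatroids in $V$ satisfy \eqref{ing} if and only if $V\subseteq\mathcal L_6$. If $V$ is Shannon-tight, then $\dim V\leq31$.
\end{enumerate}
Thus, for $n\geq6$, the largest dimension of an admissible Shannon-tight subspace is $n^2-n+1$.
\end{theorem}

\begin{proof}
By Theorem \ref{harmonic}, $V$ is a sum of spaces $M_{k,m}$. If $V\subseteq\mathcal L_n$, it is spanned by integer vectors and contains $U_1$. Theorem \ref{tight} then gives both ``if'' statements, since \eqref{ing} is preserved by scaling and by limits.

Otherwise $V\supseteq M_{k,m}$ for some $m\geq2$. We find $P\in M_{k,m}$ satisfying Lemma \ref{test} whenever $n\geq6$ and $(n,k,m)\neq(6,3,3)$. Complementation of sets commutes with $S_n$, so it maps $M_{k,m}$ onto $M_{n-k,m}$. It also preserves (i) and (ii), with $ab$ and $cd$ exchanged. We may therefore assume that $2\leq m\leq k\leq n/2$.

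\case{$m=k\leq4$:}
Here $m+4\leq n$, since $(6,3,3)$ is excluded. On $m+4$ points choose blocks of size $m$ so that each $(m-1)$-set lies in exactly one block. For $m=2,3,4$, take a perfect matching, the lines of the Fano plane, and the planes of $\mathrm{AG}(3,2)$.

Let $P$ be the homogeneous multilinear polynomial with coefficient $4$ on the blocks and $-1$ on the other $m$-subsets of these points. Each $(m-1)$-subset of the points has five extensions among them, one of which is a block. So $P$ is harmonic. Its values on $k$-sets are its coefficients, so $P\geq-1$ there and (i) holds.

Let $Kcd$ be a block. Among the four remaining points, choose $a,b$ so that $Kab$ is not a block. The sets $Kac,Kad,Kbc,Kbd$ are adjacent to $Kcd$, so they are not blocks either, and (ii) holds. For $m=2,3$, these are the configurations used in \cite{LLC} for $S_2\,\mathrm{wr}\,S_3$ and $\mathrm{PGL}_3(2)$.

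\case{$m=2<k$:}
On six points $a,b,c,d,u,v$, let
\[
P=(x_a-x_u)(x_b-x_u)+(x_c-x_v)(x_d-x_v)-(x_u-x_v)^2.
\]
This polynomial is harmonic, and it is multilinear because the squares cancel. At a zero-one point the first two products are nonnegative, so $P\geq-1$. When $x_u=1$ and $x_v=0$, it equals $(1-x_a)(1-x_b)+x_cx_d-1$. Thus (ii) holds when $K$ consists of $u$ and $k-3$ of the $n-6$ unused points.

\case{$3\leq m<k$:}
Appendix A gives a homogeneous multilinear harmonic cubic $Q$ on eight points. It satisfies $|Q|\leq1$ on all subsets, and it satisfies (ii) with a two-element set $E$ in place of $K$. Choose $m-3$ disjoint pairs $\{u_s,v_s\}$ of new points and put
\[
P=Q\prod_{s=1}^{m-3}(x_{u_s}-x_{v_s}).
\]
This uses $2m+2\leq n$ points. Since $|P|\leq1$, condition (i) holds. For (ii), let $K$ consist of $E$, the points $u_s$, and $k-m-1$ unused points. There are enough of these because $n-k\geq m+1$.

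\case{$m=k\geq5$:}
Appendix B gives a homogeneous multilinear harmonic polynomial $T$ of degree five on ten points. On $5$-sets it satisfies $|T|\leq2$, and $|T(A)+T(B)|\leq2$ for adjacent $A,B$. It satisfies (ii) with a three-element set $E$ in place of $K$. On $2m\leq n$ points, put
\[
P=T\prod_{s=1}^{m-5}(x_{u_s}-x_{v_s}).
\]
A $k$-set on which $P\neq0$ consists of five of the ten points and one point from each pair. Two adjacent sets of this kind differ either within the ten points or within one pair. The sum of their values is $\pm(T(A)+T(B))$ for adjacent $5$-sets $A,B$ in the first case, and $0$ in the second. Together with $|P|\leq2$, this gives (i). Condition (ii) holds with $K=E\cup\{u_1,\dots,u_{m-5}\}$.

These four cases prove the first statement.

\case{$n=6$:}
If $V$ contains some $M_{k,2}$, it contains a polymatroid violating \eqref{zy}, and hence \eqref{ing}. The only other space with $m\geq2$ is $M_{3,3}$.

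On triples, let $P(A)=-3,1,-1,3$ according as $|A\cap\{1,2,3\}|=0,1,2,3$. Its values on the four triples containing any pair sum to zero, so $P\in M_{3,3}$. Condition (i) holds, so \eqref{lift} is a polymatroid $h$ with $C=3$. We have
\[
I_h(4;5|1)=2,\qquad I_h(2;3|1)=I_h(4;5|12)=I_h(4;5|13)=0,
\]
which violates \eqref{ing}.

Finally, let $V\not\subseteq\mathcal L_6$ be Shannon-tight. Then $V\subseteq\mathcal L_6\oplus M_{3,3}$, and $V$ omits some $M_{k,1}$ by Theorem \ref{maximal}. Both $M_{k,1}$ and $M_{3,3}$ have dimension $5$, so $\dim V\leq31$.
\end{proof}

The two exceptional groups of \cite{LLC} thus behave differently from the point stabilizer. The conjugates of $\fix_{\mathrm{AGL}_1(7)}$ span a subspace that is not Shannon-tight. For $\mathrm{PSL}_2(5)$, the conjugates span an admissible subspace not contained in $\mathcal L_6$, so it contains a polymatroid violating Ingleton's inequality. Linear representations therefore cannot prove that this span is Shannon-tight. We have not decided whether it is.

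\section*{Appendix}
\setcounter{subsection}{0}

Both polynomials use four disjoint sets $E$, $R$, $X=\{a,b\}$ and $Y=\{c,d\}$. For each such set $S$, write $S_i$ for the $i$th elementary symmetric polynomial in the variables $x_l$, $l\in S$. Then $S_0=1$ and $\partial S_i=(|S|-i+1)S_{i-1}$.

\subsection{The cubic on eight points}

Let $|E|=|R|=2$ and
\[
Q=E_2(R_1-X_1)+R_2(Y_1-E_1)+\tfrac12(X_2+Y_2)(E_1-R_1)+\tfrac14E_1R_1(X_1-Y_1).
\]
Applying $\partial$ to the first two summands gives $R_1Y_1-E_1X_1$. Applying it to the last two gives $E_1X_1-R_1Y_1$. So $Q$ is harmonic.

At a zero-one point, each of $X_2$, $Y_2$, $\chi=X_1-X_2$ and $\psi=Y_1-Y_2$ is $0$ or $1$. The values of $Q$ are as follows.
\[
\begin{array}{c|ccc}
 & R_1=0 & R_1=1 & R_1=2\\ \hline
E_1=0 & 0 & -(X_2+Y_2)/2 & \psi-X_2\\
E_1=1 & (X_2+Y_2)/2 & (X_1-Y_1)/4 & (\chi+\psi)/2-1\\
E_1=2 & Y_2-\chi & 1-(\chi+\psi)/2 & 0
\end{array}
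\]
All entries lie in $[-1,1]$. The lower left entry gives $Q(Ecd)=1$, and it gives $Q=-1$ on the other five sets in (ii).

\subsection{The quintic on ten points}

Let $|E|=|R|=3$ and $T=E_3T^{(3)}+E_2T^{(2)}+E_1T^{(1)}+T^{(0)}$, where
\begin{align*}
T^{(3)}&=2Y_2-X_2-X_1Y_1+X_1R_1-R_2,\\
T^{(2)}&=X_2Y_1+R_3+\tfrac13\bigl(Y_1R_2-X_1R_2-X_2R_1-2Y_2R_1\bigr),\\
T^{(1)}&=-X_2Y_2-Y_1R_3+\tfrac13\bigl(Y_2R_2+2X_2R_2+X_1Y_2R_1-X_2Y_1R_1\bigr),\\
T^{(0)}&=Y_2R_3+X_1Y_1R_3-2X_2R_3-X_1Y_2R_2+X_2Y_2R_1.
\end{align*}
Differentiating term by term gives
\[
\partial T^{(3)}=0,\qquad \partial T^{(2)}=-T^{(3)},\qquad \partial T^{(1)}=-2T^{(2)},\qquad \partial T^{(0)}=-3T^{(1)}.
\]
Hence $\partial T=0$.

The value of $T$ on a $5$-set is the coefficient of the corresponding monomial. It is $2$ on $E\cup Y$, it is $-2$ on $X\cup R$, and it lies in $[-1,1]$ on every other $5$-set.
\begin{itemize}
\item The sets adjacent to $E\cup Y$ have types $E_3X_1Y_1$, $E_3Y_1R_1$, $E_2X_1Y_2$ and $E_2Y_2R_1$, with values $-1$, $0$, $0$ and $-2/3$.
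\item The sets adjacent to $X\cup R$ have types $X_1Y_1R_3$, $E_1X_1R_3$, $X_2Y_1R_2$ and $E_1X_2R_2$, with values $1$, $0$, $0$ and $2/3$.
\end{itemize}
So $|T(A)+T(B)|\leq2$ for all adjacent $A,B$. The first three terms of $T^{(3)}$ give (ii) with $K=E$.

\end{document}
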